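# ON THE EQUIVALENCE OF GENERATIVE HMMS AND NEURAL M-GRAM CRFS AT POLYNOMIAL SIZE

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional random field (CRF) with $m$-gram scores has the same posteriors as a locally normalized generative HMM. The known transformation uses an eigenvector with one entry per context, so it can be exponentially larger than a network that computes the scores. This paper determines when an exactly equivalent HMM of polynomial circuit size exists.

For a fixed label set, positive scores and framewise emissions, the answer depends only on the emissions. Linear independence gives such an HMM. If some label is also anchored, meaning that observations can favor it by an arbitrary margin, the HMM can be made to generate long sentences. If all labels are anchored, the acoustic model can be normalized on its own, for all language models at once. With label biases allowed, the third condition is necessary, and so are the first two unless $\mathrm{PSPACE}\subseteq \mathrm{P}^{\#\mathrm P}/\mathrm{poly}$. If all labels are anchored and the eigenvector is efficiently computable within a polynomial factor, exact equivalence costs arbitrarily little log-likelihood per frame.

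**Index Terms**: Gaussian HMMs, CRFs, local normalization, neural language models

## 1. Introduction

A basic question in sequence modeling is whether global normalization gives a recognizer more freedom than a generative model has. Heigold, Lehnen, Schlüter and Ney [1] showed that it does not for $m$-gram CRFs with discrete or Gaussian emissions. They renormalize the scores with the Perron–Frobenius eigenvector of a matrix indexed by all contexts. Related equivalences are given in [2, 3, 4] and, for energy-based language models, in [5].

These transformations operate on explicit tables, whereas a neural or feature-based model describes exponentially many scores with few parameters. For such compact models, the closest result is negative: efficient autoregressive models cannot represent all energy-based models unless $\mathrm{NP}\subseteq\mathrm P/\mathrm{poly}$ [6]. That bound concerns models without hidden states, and the label bias theorem of [7] concerns discriminative local models. Neither decides whether the equivalence of [1] survives when size is taken into account. Here, we answer this question.

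Fix a set $\Sigma$ of $q\ge2$ labels and measurable emission scores $E_c(x)>0$ on a $\sigma$-finite observation space. Statements about $x$ hold almost everywhere. Consider

$$p_{\rm CRF}(c_1^N|x_1^N)\propto w(c_1^N)\prod_{n=1}^N E_{c_n}(x_n),\qquad w(c_1^N)=\prod_{n=1}^{N+1}Q_n(c_{n-m+1}^n),\tag{1}$$

where $m\ge 2$ and $c_n=\$$ outside $1,\dots,N$. The scores $Q_n$ are positive rationals that depend on $n$ only through $n \bmod m$. The CRF has *size* $s\ge m$ if a Boolean circuit of size $s$ computes their numerators and denominators. Thus $2^{-s}\le Q_n\le2^s$. This covers finite-precision networks with a window of $m$ labels.

The generative model is measured in the same way. A *stochastic circuit* has Boolean gates and coin gates. A coin gate reads two binary integers $a\le b$ and returns 1 with probability $a/b$. An *HMM of size $S$* consists of such a circuit with at most $S$ gates and wires, an initial state, and a table of at most $S$ emission densities. In every step, the circuit maps the current state either to the sentence end, or to a new state, a label, and the index of the density that emits $x_n$. It must stop almost surely. This model is locally normalized, first-order Markov and stationary. Like the contexts of the CRF, its states are represented implicitly as bit strings.

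**Definition 1** *An HMM is* equivalent *to the CRF in Eq. (1) if there is a function $f>0$ such that, for all $N$,*

$$p_{\rm Gen}(x_1^N,c_1^N)=f(x_1^N)\,w(c_1^N)\prod_{n=1}^NE_{c_n}(x_n).\tag{2}$$

This says that the two posteriors coincide, as in [1]. The next notion is adapted from topic modeling [8].

**Definition 2** *A label $b$ is* anchored *if, for every $\varepsilon>0$, the set of $x$ with $E_c(x)\le\varepsilon E_b(x)$ for all $c\ne b$ has positive measure.*

All polynomial bounds below may depend on $\Sigma$ and $E$.

**Theorem 1** *Consider any CRF of size $s$.*

*(a) If the functions $E_c$ are linearly independent, it has an equivalent HMM of size $\mathrm{poly}(s)$.*

*(b) If in addition some label is anchored, then for every $L\ge1$ it has an equivalent HMM of size $\mathrm{poly}(s,\log L)$ with $\Pr(N\ge L)\ge\frac12$.*

*(c) If all labels are anchored, $f$ can be chosen so that the right side of Eq. (2) is a density $p(x_1^N|c_1^N)$ for every $c_1^N$. This acoustic model is sampled by a stochastic circuit of size $\mathrm{poly}(s)$, applied once per frame, that looks $2m$ labels ahead.*

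Adding label biases, that is, replacing $E_c$ by $e^{\alpha(c)}E_c$, changes none of the three conditions. The next theorem shows that each condition is necessary if its conclusion is required for all biases.

**Theorem 2** *In (a), (b) and (d), assume $\mathrm{PSPACE}\not\subseteq\mathrm P^{\#\mathrm P}/\mathrm{poly}$.*

*(a) If the $E_c$ are linearly dependent, the conclusion of Theorem 1(a) fails for suitable biases. It fails even for log-linear scores whose features each involve at most three positions.*

*(b) If no label is anchored, the conclusion of Theorem 1(b) fails, even if the posteriors may be wrong by a factor 1.05.*

*(c) If some label is not anchored, the conclusion of Theorem 1(c) fails.*

*(d) For every $E$, the conclusion of Theorem 1(a) fails for HMMs with only one density per label.*

By (d), the models of [1] cannot in general be compressed, so another construction is needed. In [1], normalization constants move from the emissions into the language model. We move them in the opposite direction. A factor on a window is written as a positive mixture of products of single-label functions, and each of these functions is absorbed into an emission density.

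Auxiliary variables that split a factor into products are familiar from sampling [9, 10]. Cancelling one interaction by another is the idea of complementary priors [11], and linear Gaussian channels are known to induce pairwise interactions [12]. Here, the factor is an arbitrary circuit, and an exponentially large mixture has to be sampled exactly in bounded time.

Sec. 2 proves Theorem 1. Sec. 3 applies it to Gaussian HMMs and bounds the loss in likelihood. Sec. 4 proves Theorem 2.

## 2. Tagging Problem

We start with the freedom in the emissions. Let $K$ be the convex cone of all finite vectors

$$\varphi(c)=\int g(x)E_c(x)\,dx,\qquad g>0.$$

For each $\varphi\in K$, fix such a function $g_\varphi$. Then $g_\varphi(x)E_c(x)/\varphi(c)$ is a density for every $c$. Let $e_b$ denote the unit vector of label $b$.

**Lemma 1** *If the $E_c$ are linearly independent, $K$ is nonempty and open. If $b$ is anchored, $e_b$ lies in the closure of $K$. If all labels are anchored, $K=(0,\infty)^\Sigma$.*

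**Proof** By $\sigma$-finiteness, some $g>0$ has finite integrals. For any such $g$, consider the linear map $\chi\mapsto(\int g\chi E_c)_c$ on bounded functions. It is onto, since a vector orthogonal to its range would be a linear relation among the $E_c$. Hence the functions $g(1+\chi)$ with $\|\chi\|_\infty<1$ yield a neighborhood of the vector of $g$.

If $A$ is the set in Def. 2, use $g(1_A+t)$ and let $t\to0$. Rescaling and letting $\varepsilon\to0$ gives $e_b$.

If all labels are anchored, the closure of $K$ is the nonnegative orthant. Then $K$ lies in no hyperplane, so the $E_c$ are independent. Being open and convex, $K$ is the interior of its closure. ■

Next, consider one factor $u:\Sigma^k\to[1,1+\delta]$ with $k\le m$. Choose rationals $\eta\in(0,1)$ and $\theta>0$ with

$$\theta\le\tfrac14(2q)^{-m},\qquad \delta\eta\le\theta(1-\eta)^m.\tag{3}$$

For a label $b$, let $a_b(c)$ be 1 if $c=b$ and $\eta$ otherwise.

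The mixture has a neutral component $j=0$ with $A_0\equiv1$. It has $J=(2q)^k$ further components $j=(b,I)$, where $b\in\Sigma^k$ and $I\subseteq\{1,\dots,k\}$, with

$$A_{b,I}(c)=\prod_{t\notin I}a_{b_t}(c_t).$$

The sum $\bar A=\sum_{b,I}A_{b,I}(c)=(q+1+(q-1)\eta)^k\le J$ does not depend on $c$. We state the mixture weights and then verify them:

$$F(0)=1-\theta\bar A,\qquad F(b,I)=\theta+(u(b)-1)\frac{(-\eta)^{|I|}}{(1-\eta)^k}.\tag{4}$$

**Lemma 2** *Under Eq. (3), $p(j|c)=F(j)A_j(c)/u(c)$ is a probability distribution for every $c\in\Sigma^k$. A stochastic circuit samples it exactly with two evaluations of $u$ and polynomially many further gates.*

**Proof** Since $[c_t=b_t]=(a_{b_t}(c_t)-\eta)/(1-\eta)$, we have

$$[c=b]=(1-\eta)^{-k}\sum_I(-\eta)^{|I|}A_{b,I}(c).$$

Therefore $\sum_jF(j)A_j(c)=(1-\theta\bar A)+\theta\bar A+(u(c)-1)=u(c)$.

The weights $F(0)$ and $F(b,\emptyset)$ are positive. For $I\ne\emptyset$, Eq. (3) gives $0\le F(b,I)\le2\theta$. For $b\ne c$, we have $A_{b,\emptyset}(c)\le\eta$ and hence $F(b,\emptyset)A_{b,\emptyset}(c)\le2\theta$. So $p(j|c)\le2\theta$ except at the two *main* components $0$ and $(c,\emptyset)$.

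To sample, toss a fair coin. On heads, return the less likely main component with twice its probability. On tails, draw one of the $J$ pairs $j$ uniformly. If it is not main, return it with probability $2Jp(j|c)\le4J\theta\le1$. In all remaining cases, return the more likely main component.

Every other component is returned with the correct probability, and therefore so is this last one. The factor $u$ is evaluated only at $c$ and at the drawn $b$. ■

Now let $u_1,\dots,u_{N+1}$ be factors with values in $[1,1+\delta]$, where $u_n$ depends on the labels in the window ending at $n$. They are computed by one circuit, which may also read $n\bmod m$, $\min(n,m)$ and $\min(N-n,m)$.

**Lemma 3** *Assume Eq. (3). Assume also that $\varphi\psi\in K$ for every componentwise product $\psi$ of at most $m$ vectors $a_b$, including the empty product. Then, for some $f>0$,*

$$p(x_1^N|c_1^N)=f(x_1^N)\prod_{t=1}^N\frac{E_{c_t}(x_t)}{\varphi(c_t)}\prod_{n=1}^{N+1}\frac1{u_n}\tag{5}$$

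*is a density for every $c_1^N$. It can be sampled frame by frame with lookahead $2m$. The size is polynomial in $m$, the circuit size of the $u_n$, and the bit lengths of $\eta$ and $\theta$.*

**Proof** Given the labels, draw a component $j_n$ for each $u_n$ independently by Lemma 2. Let $\psi_t$ be the product of the vectors $a_b$ that these components attach to position $t$. Emit $x_t$ from

$$\frac{g_{\varphi\psi_t}(x)E_{c_t}(x)}{\varphi(c_t)\psi_t(c_t)}.$$

Since $\prod_nA_{j_n}=\prod_t\psi_t(c_t)$, these terms cancel in the joint density. Summing over the components gives Eq. (5) with

$$f(x_1^N)=\sum_{j_1^{N+1}}\prod_nF_n(j_n)\prod_tg_{\varphi\psi_t}(x_t).\tag{6}$$

This function is positive and does not involve the labels.

Frame $t$ needs only $j_t,\dots,j_{t+m-1}$. The state stores these components, the surrounding labels and two counters. The first step fills these buffers. At most $q(m+1)^q$ densities occur. ■

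Eq. (3) can be met in two ways. Either $\eta$ is tiny and the factors are arbitrary, or $\eta$ is close to 1 and the factors are almost constant.

**Proof of Theorem 1** Let $\theta=\frac14(2q)^{-m}$.

For (c), take $u_n=2^s/Q_n$, $\delta=4^s$, $\eta=\theta/(2m\delta)$ and $\varphi\equiv1$. Then $(1-\eta)^m\ge\frac12$, so Eq. (3) holds. All positive vectors lie in $K$, and Eq. (5) is the claim.

For (a) and (b), use Lemma 1 to fix a rational $\varphi_0\in K$ and a rational $\rho\in(0,1)$ such that $\varphi_0\psi\in K$ for all $\psi\in[1-\rho,1]^\Sigma$. Set $\eta=1-\rho/m$ and $\delta=\theta(\rho/m)^m$. Then Eq. (3) holds and $\eta^m\ge1-\rho$. Choose $\varepsilon>0$, of polynomial bit length, with $q4^{sm}\varepsilon\max\varphi_0\le\delta$.

We define a *filler* symbol and a vector $\varphi$ in each case.

- In (a), the filler is the sentence end, and $\varphi=\varepsilon\varphi_0$.
- In (b), the filler is an anchored label $o$, and $\varphi$ equals $\varepsilon\varphi_0$ except that $\varphi(o)=1$. The length $N$ is determined by independent stopping coins of probability $1/(2L)$. Hence $\Pr(N\ge L)\ge\frac12$.

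In both cases $\varphi\psi\in K$, because an open convex cone is preserved by adding elements of its closure.

Let $W(c_1^n)$ be the value of $w\prod_t\varphi(c_t)$ on the sentence obtained by completing $c_1^n$ with fillers. In (a), this sentence is $c_1^n$ itself. In (b), it has length $N$. Define a language model by

$$\pi(b|c_1^{n-1})=\frac1{z_n}\frac{W(c_1^{n-1}b)}{W(c_1^{n-1})},$$

where $z_n$ normalizes over the labels and, in (a), the sentence end. In (b), put $z_{N+1}=1$.

The filler contributes 1 to $z_n$. Any other label $b$ affects at most $m$ scores and contributes at most $4^{sm}\varphi(b)$. Thus $z_n\in[1,1+\delta]$. Moreover, a polynomial-size circuit computes $z_n$ from the last $m-1$ labels and the position data allowed in Lemma 3.

With $u_n=(1+\delta)/z_n$, the product of the conditionals telescopes to

$$\pi(c_1^N)=C_N\,w(c_1^N)\prod_{t=1}^N\varphi(c_t)\prod_{n=1}^{N+1}u_n,\tag{7}$$

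where $C_N>0$ does not depend on the labels. Multiplying Eq. (7) by Eq. (5) gives Eq. (2).

To obtain a single HMM, run the language model $2m$ positions ahead of the emissions. In (b), toss the stopping coins another $m$ positions ahead. ■

## 3. Automatic Speech Recognition (ASR)

**Emission probabilities.** Let $E_c(x)=\exp(\lambda_c^\top x+\alpha_c)$ on $\mathbb R^D$. These functions are linearly independent exactly when the $\lambda_c$ are distinct, that is, untied. A label $b$ is anchored exactly when $\lambda_b$ lies outside the convex hull of the other $\lambda_c$. Indeed, a separating direction gives the required observations, and otherwise $E_b$ is bounded by a multiple of $\max_{c\ne b}E_c$.

All densities in Theorem 1 can then be finite Gaussian mixtures with any prescribed pooled covariance $\Gamma$. The choice $g=\mathcal N(\mu,\Gamma)$ gives the density $\mathcal N(\mu+\Gamma\lambda_c,\Gamma)$ and the vector

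$$\varphi(c)=E_c(\mu)\exp(\tfrac12\lambda_c^\top\Gamma\lambda_c).$$

For distinct $\lambda_c$, these vectors span $\mathbb R^\Sigma$. The cone that they generate therefore has nonempty interior, and its closure contains $e_b$ for every anchored $b$. This interior can replace $K$ in Sec. 2.

If the $\lambda_c$ are affinely independent, single Gaussians suffice. Every function of $c$ then has the form $\lambda_c^\top\mu+\text{const}$. So each vector $a_b$ corresponds to one offset of the mean, and the hidden state only selects which offsets are added.

**Alignments and language model.** Assume that all labels are anchored, and read them as framewise HMM states. Let $\pi(\mathcal W,c_1^N)$ be any distribution of word sequences and alignments. It may contain a topology, a lexicon and a language model with unbounded context. Combined with the acoustic model of Theorem 1(c), it gives

$$p(\mathcal W|x_1^N)\propto\sum_{c_1^N}\pi(\mathcal W,c_1^N)\,w(c_1^N)\prod_nE_{c_n}(x_n).$$

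Thus arbitrary unnormalized scores on windows of $m$ frames are absorbed by the acoustic model, and $\pi$ remains unchanged. In [1], the language model has to be transformed as well.

Likewise, let $\pi$ be any positive $m$-gram model of the labels with a small circuit. Theorem 1(c), applied to $w/\pi$, gives an equivalent HMM whose prior is $\pi$. So the posterior alone does not identify an internal language model.

**General graphs.** The cancellation in Lemma 3 does not use the order of the positions. If all labels are anchored, the acoustic model can therefore be normalized for positive factors on any finite factor graph. One draws one component per factor and then emits the observations independently.

**Likelihood.** Def. 1 constrains only the posterior, and the models of Sec. 2 can be poor models of the data. The HMM in (a) almost always stops at once, and the HMM in (b) almost always repeats one label. We now show that a rough estimate of the eigenvector removes this defect when all labels are anchored.

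Let the scores $Q$ be independent of $n$, and let $p_0(x|c)=g(x)E_c(x)$ be normalized densities with $g>0$. For a context $h\in\Sigma^{m-1}$, let $h\circ b$ be the context after appending $b$. Define

$$(Mv)(h)=\sum_bQ(hb)\,v(h\circ b).$$

This matrix is irreducible. Let $\lambda$ be its Perron–Frobenius eigenvalue and $v>0$ a right eigenvector. Up to boundary terms, the construction of [1] turns $M$ into the joint density $\lambda^{-N}w(c_1^N)\prod_np_0(x_n|c_n)$.

**Theorem 3** *In this setting, let all labels be anchored, and let a circuit of size $s$ compute rationals $\hat v(h)$ with $v\le\hat v\le\kappa v$. For every $\varepsilon\in(0,1)$, there is an exactly equivalent HMM of size $S=\mathrm{poly}(s,\kappa,1/\varepsilon)$ such that, for all sentences,*

$$p_{\rm Gen}(x_1^N,c_1^N)\ge e^{-\varepsilon N-S}\,\lambda^{-N}w(c_1^N)\prod_np_0(x_n|c_n).\tag{8}$$

*Given any labels, each frame more than $m$ positions from both ends is emitted by $p_0$ with probability at least $1-\varepsilon$.*

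No spectral gap is assumed. The refinement of rough estimates goes back to [13] and was applied to language models in [14]. The branching estimator below is in the spirit of [15].

**Proof** Let $\gamma$ be a rational equal to a sufficiently small constant times $\varepsilon/m$, up to rounding, and let $T=\lceil\kappa/\gamma\rceil$. Put

$$V=\sum_{t=0}^{T-1}\lambda^{-t}M^t\hat v.$$

Each vector $\lambda^{-t}M^t\hat v$ lies between $v$ and $\kappa v$. Hence

$$|\lambda^{-1}MV-V|=|\lambda^{-T}M^T\hat v-\hat v|\le\kappa v\le\gamma V.\tag{9}$$

First, we approximate $V$ by a small circuit. Start a branching process with one particle at $h$. For each $b$, a particle at $h'$ has $\lfloor r\rfloor$ or $\lceil r\rceil$ children at $h'\circ b$, decided by one coin so that the mean is

$$r=\frac{Q(h'b)\,\hat v(h'\circ b)}{\lambda\hat v(h')}.$$

A particle at $h'$ has on average $\lambda^{-t}(M^t\hat v)(h')/\hat v(h')\le\kappa$ descendants after $t$ steps. The total population $Y$ of generations $0,\dots,T-1$ therefore has mean $V(h)/\hat v(h)\in[1,\kappa T]$.

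Reveal the coins generation by generation. There are at most $qY$ of them, and each changes the conditional mean of $Y$ by at most $\kappa T$. By orthogonality of martingale increments, $\operatorname{Var}Y\le q(\kappa T)^3$.

Average polynomially many runs, and abort if the total work exceeds a polynomial bound. By the inequalities of Chebyshev and Markov, the result is correct within a factor $1\pm\gamma$ with probability at least $\frac34$. Rounding $\lambda$ upwards with relative error $\gamma/T$ changes the mean by a factor $1+O(\gamma)$. The coins can be simulated by fair bits with negligible error.

The median of $O(m)$ repetitions fails with probability less than $q^{-m}$. So one fixed choice of random bits works for all contexts, as in [16]. This gives a deterministic circuit for $\hat V=(1+O(\gamma))V$. By Eq. (9),

$$Z(h):=(M\hat V)(h)/\hat V(h)=\lambda(1+O(\gamma)).$$

Second, we define the language model. It stops with probability $\gamma$ before each label. It draws the first $m-1$ labels uniformly and then uses

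$$\pi(b|h)=\frac{Q(hb)\,\hat V(h\circ b)}{Z(h)\,\hat V(h)}.$$

Telescoping gives Eq. (7) with $\varphi\equiv1$ and

$$u_n=Z_{\max}/Z(c_{n-m+1}^{n-1})\in[1,1+O(\gamma)],\qquad m\le n\le N.$$

The at most $m$ remaining factors collect the reciprocal boundary scores and the two end values of $\hat V$. They can be scaled into $[1,2^{\rm poly}]$, and then $C_N\ge2^{-\rm poly}((1-\gamma)/Z_{\max})^N$.

Finally, apply Lemma 3 with $g_\varphi=g$, $\theta=\gamma(2q)^{-m}$, and $\eta$ chosen as for Theorem 1(c). This gives exact equivalence. Every neutral weight satisfies $F_n(0)\ge1-\gamma$, so the all-neutral term of Eq. (6) gives Eq. (8). For an interior frame, all $m$ relevant components are neutral with probability $1-O(m\gamma)$. ■

## 4. Necessity of the Conditions

This section proves Theorem 2. We use one property of an HMM of size $S$. The probability of an efficiently decidable event on its first $r$ labels is a sum over at most $2^{rS}$ coin sequences. Each term is a rational number with denominator at most $2^{rS}$, computable in polynomial time from the circuit.

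In a CRF, by contrast, the first labels depend on the whole continuation. We use the continuation to run a machine for a PSPACE-complete language on inputs of length $k$. The HMM then serves as advice for deciding that language.

Throughout, let $\nu_x(c)\propto E_c(x)$. The CRF posterior is the product measure $\prod_n\nu_{x_n}$, reweighted by $w$.

**Dependent emissions: proof of (a).** Let $\sum_cr_cE_c=0$ with $r\ne0$. Add the bias $\log|r_c|$ wherever $r_c\neq0$, and call $\operatorname{sign}r_c\in\{-1,0,1\}$ the *spin* of $c$. If two emission scores are identical, no bias is needed. Under every $\nu_x$, the spins $+1$ and $-1$ now have the same positive probability.

Encode machine configurations as $y\in\{\pm1\}^\ell$, with $\ell=\mathrm{poly}(k)$, so that each bit of the successor $y^+$ depends on boundedly many bits of $y$. Let the first bit indicate acceptance, and let initial configurations be non-accepting. The relation $y'=y^+$ is a conjunction of $R=\mathrm{poly}(k)$ clauses.

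Cut the sentence into blocks of $\ell+R$ positions, and put $m=2(\ell+R)$. Write the spins of block $i$ as $y_i,\tau_{i,1},\dots,\tau_{i,R}$, and set $\tau_{i,0}=\tau_{i-1,R}$. Every complete block $i\ge2$ contributes the following factors to $w$:

- for each clause $j$ and each of its literals, a *link* $2+\tau_{i,j-1}\tau_{i,j}\,[\text{the literal holds for }(y_{i-1},y_i)]$;
- a *field* $2+\tau_{i,R}\,[y_{i,1}=+1]$.

A literal on a zero spin does not hold. Call a factor *active* if its bracket equals 1. Each factor involves at most three positions, and the CRF has size $\mathrm{poly}(k)$.

For an initial configuration $y$, let

$$D(y)=\mathbb E_{\rm Gen}\big[\tau_{1,R}\,[y_1=y]\big],$$

where an incomplete first block contributes zero. We claim that $D(y)>0$ if the machine accepts, and $D(y)=0$ otherwise.

Condition on $N$, on $x_1^N$, and on all $y_i$, with $y_1=y$. Under the product measure, the $\tau$'s are independent and symmetric. Expand $\tau_{1,R}\,w$ into monomials, all of which have positive coefficients. A monomial has positive mean if all its exponents are even, and zero mean otherwise.

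An all-even monomial exists exactly when active links join $\tau_{1,R}$ to an active field. A connecting path supplies one. Without such a path, the exponents in the component of $\tau_{1,R}$ have an odd sum.

A path to the field of block $i$ requires all clauses of blocks $2,\dots,i$ to hold. Since successors are unique, induction shows that $y_2,\dots,y_i$ contain no zeros and form the true computation. The field is then active only if this computation accepts. Conversely, an accepting computation has positive posterior probability for large $N$, and Eq. (2) gives every length positive probability. This proves the claim.

If the HMM has polynomial size, then $D(y)=\sum_\omega\pm n_\omega/d_\omega$, summed over coin sequences $\omega$ of polynomial length. After clearing denominators, the nonzero values for all $2^k$ inputs have at most $2^{\mathrm{poly}(k)}$ prime divisors in total. Hence some prime $P$ of polynomial bit length exceeds all $d_\omega$ and divides none of these values.

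With $P$ as further advice, $D(y)=0$ holds exactly when $P$ divides

$$\sum_\omega\big(\pm n_\omega d_\omega^{-1}\bmod P\big).$$

One $\#\mathrm P$ query evaluates this sum. Thus $\mathrm{PSPACE}\subseteq\mathrm P^{\#\mathrm P}/\mathrm{poly}$. ■

**No anchored label: proof of (b).** The two largest values of $E_c(x)$ are now within a constant factor of each other. So every $\nu_x$ gives two labels a probability bounded below by a constant. This includes every tagger with a finite vocabulary and finite weights.

The HMM is free to choose the distribution of $x$, so we hide the computation from the observations. Embed $\Sigma$ in $\mathbb Z_P$ for a prime $P\ge q$. All nontrivial Fourier coefficients of all $\nu_x$ are bounded in modulus by some $\vartheta<1$. Under the product measure, a sum of $d$ labels therefore takes each value with probability $(1\pm P\vartheta^d)/P$.

A block of $\ell$ such groups defines a symbol $y_i\in\mathcal Y=\mathbb Z_P^\ell$. For $d=O(\log(\ell/\gamma))$, each symbol has probability $e^{\pm\gamma}/|\mathcal Y|$, whatever the observations are.

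Let a symbol encode a configuration, a claimed answer and a step counter. Reserve two further symbols, $\dagger$ and $\bot$. The map $y\mapsto y^+$ advances the machine and the counter. When the counter runs out, it moves to $\dagger$ if the claim is wrong and to $\bot$ otherwise. It maps $\dagger$, $\bot$ and illegal codes to $\bot$. Every orbit reaches $\bot$ within $T=2^{\mathrm{poly}(k)}$ steps.

Put $\gamma=10^{-4}/T$. Let $\rho(\dagger)=\frac12$, and let $\rho=1$ elsewhere. Every complete block $i\ge2$ receives the score

$$\big([y_i=y_{i-1}^+]+\gamma/|\mathcal Y|\big)\,\rho(y_i).$$

With $m$ equal to two block lengths, this CRF has size $\mathrm{poly}(k)$.

Fix observations with $n\ge1$ complete blocks. Let $B_i(y)$ be $|\mathcal Y|^{n-i}$ times the mean, under the product measure, of the product of the scores after block $i$, given $y_i=y$. Then $B_n\equiv1$ and

$$e^{-\gamma}\rho(y^+)B_{i+1}(y^+)\le B_i(y)\le e^{\gamma}\big(\rho(y^+)B_{i+1}(y^+)+\gamma\max B_{i+1}\big).$$

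Iterate this $t=\min(T,n-i)$ times. At that point, either the orbit has reached $\bot$ or $B_{i+t}$ is constant. If $\rho_t(y)\in\{\frac12,1\}$ denotes the product of $\rho$ over the $t$ successors of $y$, we obtain

$$e^{-\gamma T}\rho_t(y)B_{i+t}(\bot)\le B_i(y)\le e^{\gamma T}\big(\rho_t(y)B_{i+t}(\bot)+(e^{\gamma T}-1)\max B_{i+t}\big).$$

Downward induction gives $\max B_i\le2B_i(\bot)$ for all $i$. Taking $i=1$, the CRF posterior of $y_1=y$ is within a factor $1\pm0.002$ of $\rho_t(y)/Z$, where $Z=\sum_y\rho_t(y)\in[|\mathcal Y|/2,|\mathcal Y|]$. The posterior of the HMM is then within a factor $1\pm0.06$ of the same value.

For a given input, compare the two initial symbols with the right and the wrong claim. If $n>T$, the posterior of the first minus that of the second is at least $(0.94-0.53)/Z\ge0.41/|\mathcal Y|$. For shorter sentences, this difference is at least $-0.12/Z\ge-0.24/|\mathcal Y|$.

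Let $L$ be the length of $T+1$ blocks, so that $\log L=\mathrm{poly}(k)$. If $\Pr(N\ge L)\ge\frac12$, averaging shows that the HMM generates the right claim with probability at least $0.08/|\mathcal Y|$ higher than the wrong one. Both probabilities are at most $2.12/|\mathcal Y|$. Estimates within 1% therefore decide the input.

After rounding their terms to polynomially many bits, both probabilities are scaled counts of satisfying assignments of circuits. By Stockmeyer's theorem [17], such counts can be approximated within any fixed factor in randomized polynomial time with an NP oracle. This gives the even stronger collapse $\mathrm{PSPACE}\subseteq\mathrm P^{\rm NP}/\mathrm{poly}$. ■

**A label without anchor: proof of (c).** If $b$ is not anchored, then $E_b\le C\sum_{c\ne b}E_c$ for some constant $C$. For $N=1$, a normalized acoustic model satisfies $\int fE_c=1/w(c)$. Hence $1/w(b)\le C\sum_{c\ne b}1/w(c)$. This is false if $w(b)=1$ and the other scores are large. ■

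**One density per label: proof of (d).** Eq. (2) for $N=1$ forces the densities to have the form $f(x)E_c(x)/\varphi(c)$ with $\varphi>0$. For general $N$, it then forces the label prior to be $C_Nw(c_1^N)\prod_n\varphi(c_n)$ with $C_N>0$.

Choose labels $a\ne b$ and group the positions into pairs. Give the pair $ab$ spin $+1$, the pair $ba$ spin $-1$, and all other pairs spin 0. These spins are independent and symmetric under the product measure proportional to $\varphi$. The proof of (a) now applies with pairs in place of positions. ■

## 5. Conclusions

For explicit tables, discrete and Gaussian emissions give the same equivalence theorem [1]. For compactly described $m$-gram scores, they behave differently. Gaussian mixture HMMs of polynomial size reproduce every CRF of the form (1) with untied log-linear emissions. Under the stated complexity assumption, a single tied pair destroys this equivalence, and a discrete tagger retains it only by making long sentences rare.

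The lower bounds are worst-case results and rely on exponentially long sentences. The constructions give efficient samplers, but no efficient evaluation of $f$, which cancels in every posterior-based algorithm. Unnormalized scores with unbounded context are not covered, and neither are window scores that also depend on the observations.
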